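# ON THE COMPLEXITY OF A SINGLE RESERVATION PRICE

Claude

*Autonomous unpublished manuscript*

## Summary

Roberts and Weitzman reduce multi-stage search to finding one reservation price for each project. We determine how hard this remaining step is for one of their own examples, the development project whose reward is a sum of independent stage contributions. Let every contribution be a fair two-point gamble, with all data written in binary. Deciding whether the reservation price is positive is then complete for $\mathrm{P}^{\#\mathrm{P}}$. If the finished product has two possible uses, affected by the same gambles, and only the better one is adopted, the question is PSPACE-complete. Both results hold under many-one reductions. It follows that multi-stage stochastic linear programming is PSPACE-hard with five variables per stage and independent, exogenous right-hand sides. The lower bounds concern exact or exponentially accurate answers.

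## Introduction

A decision maker with several independent projects need not study them jointly. She can price each one separately and work on the one whose price is highest.¹ Roberts and Weitzman [1980] stress that this brings the time needed to solve a bandit process down from exponential to polynomial. Their count is in terms of the number of states of a project, as are later and faster algorithms.²

Economic projects are seldom described by listing their states. In the research model that Roberts and Weitzman give as an example, each stage has a cost and reveals one independent term of the final reward.³ A project with $T$ stages is specified by $O(T)$ numbers but may have $2^T$ states. Still, there is reason to hope that the polynomial bound extends to this description. The state at each stage is one number, the value function is convex, and the only decision is whether to go on.

We show that, under the usual complexity assumptions, the bound does not extend, and we identify the exact complexity. We then let the finished product have two alternative uses. The project is still a legitimate member of a bandit process, and its state is only two numbers. Yet finding its reservation price becomes as hard as any problem solvable in polynomial space.

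The closest earlier results are of two kinds. First, tail probabilities and expected positive parts of independent sums are #P-hard to compute, and so are various inventory and pricing problems built on them.⁴ Arguments of this kind already give #P-hardness of the reservation price under Turing reductions. They make no use of abandonment along the way. Without it, the funding question compares a single count with a threshold and lies in the class PP. Our one-use result shows that a single funding decision can contain a whole sequence of counting problems, each chosen in the light of the previous answers.⁵

Second, sequential decision problems are known to be PSPACE-hard when the decision maker can steer the state.⁶ For stochastic programming, Dyer and Stougie [2006] obtained PSPACE-hardness by letting distributions depend on earlier decisions, and they left the standard case open. In our problem nothing can be steered. We know of no earlier PSPACE-hardness result for stopping a sum of independent two-point variables in fixed dimension.

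¹ The theorem is due to Gittins and Jones [1974]. See also Gittins [1979] and Weitzman [1979].

² For example, the subcubic algorithm of Gast, Gaujal and Khun [2022].

³ It is studied in continuous time in Roberts and Weitzman [1981].

⁴ See Kleinberg, Rabani and Tardos [2000], Hanasusanto, Kuhn and Wiesemann [2016], Halman et al. [2009], and Daskalakis, Deckelbaum and Tzamos [2012].

⁵ For other problems complete for this class, see Toda [1994].

⁶ See Papadimitriou [1985] and, for a state consisting of a finite control and one counter, Haase and Kiefer [2015].

## The Model

A project has $k$ *uses*, where $k$ is 1 or 2, and $T$ stages to be performed in order. Stage $t$ costs $C_t\ge 0$ and reveals a contribution $X_t\in\mathbb{Q}^k$. The contributions are independent. Each takes two given values, possibly equal, with probability one half. Starting from a given $S_0$, put

$$S_t=S_0+X_1+\dots+X_t .$$

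When all stages are finished, the largest coordinate of $S_T$ may be collected. At any time the project may be abandoned for a fallback reward $Z$. All data are rational and written in binary. There is no discounting for now.

With fallback zero, the value of being in state $s$ after stage $t$ satisfies

$$V_T(s)=\max\{0,s_1,\dots,s_k\},\qquad V_{t-1}(s)=\big(E\,V_t(s+X_t)-C_t\big)^+, \tag{1}$$

where $x^+=\max\{x,0\}$. With fallback $Z$ the value is $Z+V_t(s-Z\mathbf 1)$, where $\mathbf 1$ is the vector of ones. The *reservation price* $Z^*$ is the least fallback at which immediate abandonment is optimal. Thus it is the least $Z$ with $V_0(S_0-Z\mathbf 1)=0$, and

$$Z^*>0\iff V_0(S_0)>0. \tag{2}$$

The *funding problem* is to decide whether $Z^*>0$.

## Examples

**(1) Search.** With one use and one stage the project is a closed box. If $C_1>0$, its reservation price solves the familiar equation $E(S_1-Z)^+=C_1$.

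**(2) Learning.** With one use and several stages we have the development project of Roberts and Weitzman. Take $S_0=0$, $X_1=\pm8$, $X_2=\pm4$, $C_1=1$ and $C_2=3$. Then $V_1(s)>0$ exactly when $s>2$, and $V_0(s)>0$ exactly when $s>-3$. Hence $Z^*=3$. If both stages had to be bought together, the price would be 0.

**(3) Flexibility.** Suppose a research program bears on two designs for one product, and only the better design will be built. Each experiment revises both estimates. This is the case $k=2$.

## The Basic Theorem

A #P function counts the witnesses accepted by a polynomial-time test. The class $\mathrm{P}^{\#\mathrm{P}}$ consists of the problems decidable in polynomial time with an oracle for such a function. It contains the polynomial hierarchy (Toda [1991]) and is contained in PSPACE, the class of problems decidable in polynomial space. Completeness refers throughout to polynomial-time many-one reductions.

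**Theorem:** *(a) With one use, the funding problem is $\mathrm{P}^{\#\mathrm{P}}$-complete.*

*(b) With two uses, the funding problem is PSPACE-complete.*

*Both statements remain true when all data are integers, all costs are positive, and every contribution has the symmetric form $X_t=\pm\sigma_t$.*

## Proof of the Basic Theorem

We build projects backwards, putting new stages in front of old ones. The *value function* $V$ of a list of stages is the function $V_0$ in (1). Putting a *free stage* (one with zero cost) in front replaces $V$ by $E\,V(\cdot+X)$. Putting a *toll* $c\ge0$ in front (a stage with cost $c$ and zero contribution) replaces $V$ by $(V-c)^+$.

Write $|s|$ for the maximum norm. By (1), $V$ is nonnegative, nondecreasing and 1-Lipschitz. Let $\rho$ be the least integer that is at least $\sum_t(C_t+\max|X_t|)$. Let $\kappa=\sum_t(C_t-EX_{t,1})$, where $X_{t,1}$ is the first coordinate of $X_t$. Then

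$$V(s)=0\quad\text{if every } s_j\le-\rho, \tag{3}$$

$$V(s)=s_1-\kappa\quad\text{if } s_1\ge\rho\ \text{ and, when }k=2,\ s_1-s_2\ge2\rho. \tag{4}$$

In the first case the reward is never positive. In the second, use 1 is always best and always repays all costs, so it is optimal never to abandon.

**Lemma 1:** *For $k=2$ the funding problem is in PSPACE. For $k=1$, $Z^*$ can be computed exactly in polynomial time with a #P oracle.*

**Proof:** Scale the data to integers. Every $V_t(S_t)$ is then a multiple of $2^{-T}$ and is at most $|S_0|+\rho$. So (1) can be evaluated depth first in polynomial space.

Let $k=1$. There is a threshold $\tau_t\in[-\rho,\rho]$ such that $V_t(s)>0$ exactly when $s>\tau_t$, and $\tau_T=0$. The function $V_t$ is the maximum of finitely many affine functions, one for each policy. Their coefficients are multiples of $2^{-T}$ and their slopes lie in $[0,1]$. Hence $\tau_t$ is a fraction with denominator at most $2^T$.

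Suppose $\tau_{t+1},\dots,\tau_T$ are known. The payoff from performing stage $t+1$ and then following these thresholds can be computed in polynomial time along any given path. After clearing denominators and adding a constant, its sum over all paths is a #P function. One oracle call therefore tells whether a given rational $s$ exceeds $\tau_t$. Bisection to accuracy $2^{-2T-2}$, followed by continued fractions, finds $\tau_t$ exactly. Finally, $Z^*=S_0-\tau_0$. ∎

A sum of two-point contributions is an affine function of fair coins. The next lemma shows that it can imitate a polynomial function of fair coins, at the price of an affine term that can be calculated.⁷

⁷ Packing several equations into the digits of one number is the classical device of knapsack reductions (Karp [1972]). Here we must also account exactly for the outcomes in which the equations fail.

**Lemma 2:** *Let $V$ be the value function of a given list of stages, and let $B>0$ be rational. Let $w:\{0,1\}^m\to\mathbb{Q}^k$ be a multilinear polynomial of degree at most 8 with fewer than $g$ terms, and put $\varepsilon=16^{-g}$. In time polynomial in $m$, $g$ and the length of the data, one can put free stages in front, and compute $\gamma\in[\frac12,1]$ and $c\ge0$, so that the new value function satisfies*

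$$\tilde V(s)=\varepsilon\,E\,V(s+w(\omega))+\gamma s_1+c\qquad\text{for }|s|\le B. \tag{5}$$

*Here $\omega$ is uniform on $\{0,1\}^m$.*

**Proof:** Adding terms with zero coefficients, write

$$w(\omega)=\sum_{i=1}^g w_i\prod_{j\in A_i}\omega_j,\qquad A_1=\emptyset .$$

Let $N_i(\omega)=8-|A_i|+\sum_{j\in A_i}\omega_j$. This lies in $\{0,\dots,8\}$, and it equals 8 exactly when the $i$th product is 1.

For each $i$, use four new coins as the binary digits of a uniform integer $Y_i\in\{0,\dots,15\}$. Let $z_i$ be its leading digit, and put $\Delta_i=N_i-Y_i$. If $\Delta_i=0$, then $z_i$ equals the $i$th product. Define

$$G=\sum_i16^{g-i}\Delta_i,\qquad W=\sum_i w_iz_i+\Lambda G\cdot(2,1),\qquad \Lambda=\Big\lceil 2\Big(\rho+B+\sum_i|w_i|\Big)\Big\rceil .$$

When $k=1$, replace the vector $(2,1)$ by 1. Since $W$ is affine in $m+4g$ independent coins, it is the total contribution of $m+4g+1$ free stages. Putting these in front gives $\tilde V(s)=E\,V(s+W)$.

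Because $|\Delta_i|\le15$, the sign of $G$ is the sign of the first nonzero $\Delta_i$. For $|s|\le B$ there are three cases.

- If $G=0$, then $W=w(\omega)$. This case has probability $\varepsilon$ conditional on any $\omega$.
- If $G\le-1$, then $V(s+W)=0$ by (3).
- If $G\ge1$, then $V(s+W)=s_1+W_1-\kappa$ by (4).

This proves (5) with

$$\gamma=\Pr(G>0),\qquad c=E\big[(W_1-\kappa)1_{G>0}\big]=E\big[V(W)1_{G>0}\big]\ge0 .$$

Also $\gamma\ge\Pr(\Delta_1>0)=\frac12$.

It remains to compute $\gamma$ and $c$. The event $G>0$ is the disjoint union of the events

$$\Delta_1=\dots=\Delta_{i-1}=0<\Delta_i .$$

As $W_1$ is affine in the coins, it suffices to find the probability of each such event, alone and jointly with any one coin being 1. The condition $\Delta_1=\dots=\Delta_{i-1}=0$ has probability $16^{1-i}$. Given this condition, $\omega,Y_i,\dots,Y_g$ are independent and uniform, and $Y_j=N_j(\omega)$ for $j<i$. Then $\Delta_i$ depends on at most 12 independent bits, and any one coin depends on at most 8. Each probability is found by listing at most $2^{20}$ cases. ∎

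We turn to two uses. Deciding the truth of a closed quantified Boolean formula in prenex form, whose matrix is a conjunction of three-literal clauses, is PSPACE-complete (Stockmeyer and Meyer [1973]). Fix such a formula with $n$ variables.

It can be evaluated through a sequence of tables $v_0,\dots,v_L:\{0,1\}^n\to\{0,1\}$. Start with $v_0\equiv1$ and conjoin the clauses one at a time. Then eliminate the quantifiers from the innermost outward, taking the AND or the OR of the two entries that differ in the quantified variable. The last table is constant and equals the truth value. Every step has the form

$$v_{l+1}(a)=f_l\big(a,\ v_l(a^{l,0}),\ v_l(a^{l,1})\big). \tag{6}$$

Here $a^{l,0}=a$, while $a^{l,1}$ is $a$ with a designated coordinate $i_l$ flipped. The function $f_l$ depends on at most three coordinates of $a$. Choose $i_L$ arbitrarily.

We shall store a whole table in the boundary between continuing and abandoning. Let $M=2^{n+3}$, and call the integers $0,\dots,M-1$ *sites*. For $\alpha=(\alpha_0,\alpha_1)\in\{0,1\}^2$, let $\langle a,\alpha\rangle$ be the integer with binary digits $a,\alpha_0,\alpha_1$. Each site can be written uniquely as

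$$b=b(a,\alpha,\mu)=\mu(M-1)+(1-2\mu)\langle a,\alpha\rangle,\qquad \mu\in\{0,1\}.$$

The two sites with a given label $(a,\alpha)$ add up to $M-1$.

The pair $\alpha$ is a guess at the two entries needed in (6). For $p\in\{0,1\}$, set $d_l(b,p)=2$ if $\alpha_p=v_l(a^{l,p})$, and $d_l(b,p)=1$ otherwise. Call $b$ *correct* at level $l$ if both guesses are right. Define

$$F_l(x)=\sum_{b=0}^{M-1}\sum_{p=0}^{1}\Big[\big(x-4b-d_l(b,p)\big)^++\big(x-4b+d_l(b,p)\big)^+\Big].$$

A right guess is thus recorded as a wider mean-preserving spread about the point $4b$. Put

$$H_b=8b(b+1)+4\le8M^2,\qquad\theta=\frac1{32M^2}.$$

**Lemma 3:** *For each $l<L$ one can construct in polynomial time multilinear polynomials $b(\omega)$ and $q(\omega)$ in $n+8$ bits, of degrees at most 2 and 8, such that $b(\omega)$ is a site, $|q(\omega)|\le4M$, and*

$$E\Big(F_l\big(4b+\theta(x-q)\big)-H_b\Big)^+=\frac\theta8\,F_{l+1}(x)\qquad\text{for }|x|\le4M. \tag{7}$$

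**Proof:** Evaluate $F_l$ at $4b+\delta$ with $|\delta|\le1$. A site $b'<b$ contributes $4(4b-4b'+\delta)$, whatever its spreads are. A site $b'>b$ contributes nothing. Hence

$$F_l(4b+\delta)=8b(b+1)+(4b+2)\delta+d_l(b,0)+d_l(b,1). \tag{8}$$

If $|\delta|\le1/(4M)$, then $(4b+2)|\delta|<1$, and so

$$\big(F_l(4b+\delta)-H_b\big)^+=\begin{cases}(4b+2)\,\delta^+&\text{if $b$ is correct at level $l$,}\\0&\text{otherwise.}\end{cases} \tag{9}$$

Let $\omega=(a,\alpha,\mu,\alpha',\mu',p,\eta)$, which has $n+8$ bits. Define

$$b=b(a,\alpha,\mu),\qquad b'=b(a^{l+1,p},\alpha',\mu'),\qquad q=4b'+(2\eta-1)d,$$

where $d=2$ if $f_l(a,\alpha_0,\alpha_1)=\alpha'_p$ and $d=1$ otherwise. Explicitly, $d=2-f_l-\alpha'_p+2f_l\alpha'_p$. The degrees of $f_l$, $\alpha'_p$ and $b'$ are at most 5, 2 and 3. So $q$ has degree at most 8, and $|q|\le 4M$. Since $|\theta(x-q)|\le1/(4M)$, formula (9) applies.

Fix $(a,\alpha',\mu',p,\eta)$ and sum over $(\alpha,\mu)$. Exactly one $\alpha$ is correct. For it, $f_l=v_{l+1}(a)$. Flipping a coordinate twice restores it, so $d=d_{l+1}(b',p)$. The two values of $\mu$ give sites adding up to $M-1$, and their weights $4b+2$ therefore add up to $4M$. The sum is

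$$4M\theta\,\big(x-4b'-(2\eta-1)d_{l+1}(b',p)\big)^+ .$$

As $(a,\alpha',\mu',p,\eta)$ varies, each triple $(b',p,\eta)$ occurs once. The total is thus $4M\theta F_{l+1}(x)$. Dividing by $2^{n+8}=32M$ gives (7). ∎

**Lemma 4:** *From the quantified formula one can construct a two-use project for which $Z^*>0$ exactly when the formula is true.*

**Proof:** Choose $g>(n+9)^8$, of polynomial size, so that $\varepsilon=16^{-g}$ satisfies $\varepsilon(256M^2)^{L+1}\le\frac14$. Define $h_l=\theta^{l+1}$ and

$$\lambda_0=\frac{\varepsilon\theta}{4M},\qquad\lambda_{l+1}=\frac{\varepsilon\theta}8\lambda_l,\qquad e_0=0,\qquad e_{l+1}=256M^2(e_l+16M^2\varepsilon).$$

Then $16M^2\lambda_l\le1$ and $4Mh_l\le1$. Summing a geometric series gives $e_L+16M^2\varepsilon\le\frac14$.

We construct value functions $V^{(l)}$, and known numbers $\gamma_l\in[\frac12,1]$, such that

$$\Big|V^{(l)}(u,h_lx)-\big(\gamma_lu+\lambda_lF_l(x)\big)^+\Big|\le\lambda_le_l+\varepsilon|u|\qquad\text{for }|u|\le1,\ |x|\le4M. \tag{10}$$

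Each round applies Lemma 2 with $B=1$ and then charges the toll $c$. On the unit box this turns $V$ into

$$\big(\gamma s_1+\varepsilon E\,V(s+w)\big)^+. \tag{11}$$

Begin with no stages, so that $V(s)=\max\{0,s_1,s_2\}$. Take $\omega=(a,\alpha,\mu,p,\eta)$, which has $4M$ values, and

$$w=(0,-h_0q),\qquad q=4b(a,\alpha,\mu)+(2\eta-1)(1+\alpha_p).$$

Since $v_0\equiv1$, we have $d_0(b,p)=1+\alpha_p$. Therefore $E\,V(0,h_0(x-q))=h_0F_0(x)/(4M)$. Changing the first argument from 0 to $u$ changes this by at most $|u|$. So (11) gives (10) for $l=0$.

Given $V^{(l)}$, take $b$ and $q$ from Lemma 3 and put

$$w=\big(-\lambda_lH_b/\gamma_l,\ \ h_l(4b-\theta q)\big).$$

This has degree at most 8, and its first coordinate is at most $16M^2\lambda_l\le1$ in absolute value. Let $s=(u,h_{l+1}x)$. The second coordinate of $s+w$ is $h_l(4b+\theta(x-q))$, which is within the range of (10). By the Lipschitz property and (10),

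$$\Big|V^{(l)}(s+w)-\lambda_l\big(F_l(4b+\theta(x-q))-H_b\big)^+\Big|\le|u|+\lambda_l(e_l+16M^2\varepsilon).$$

Take expectations, multiply by $\varepsilon$ and use (7). The result is

$$\big|\varepsilon E\,V^{(l)}(s+w)-\lambda_{l+1}F_{l+1}(x)\big|\le\varepsilon|u|+\lambda_{l+1}e_{l+1}.$$

With (11), this proves (10) for $l+1$.

Finally, take any $a$, let $b=b(a,(1,1),0)$, and consider the state

$$s(a)=\big(-\lambda_L(H_b-1)/\gamma_L,\ \ 4bh_L\big). \tag{12}$$

By (8), $F_L(4b)$ is $H_b$ if the formula is true and $H_b-2$ if it is false. By (10), $V^{(L)}(s(a))$ is at least $3\lambda_L/4$ in the first case and at most $\lambda_L/4$ in the second. Put a toll $\lambda_L/2$ in front, set $S_0=s(a)$, and apply (2). ∎

With one use the boundary is a single point, in which we store one integer $y$. Averaging then yields only convex functions of $y$. We get around this by also carrying $-y^2$, which allows the convexity to be cancelled.

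**Lemma 5:** *Fix a problem in $\mathrm{P}^{\#\mathrm{P}}$. From an instance one can construct in polynomial time integers $n$, $L$ and $m>2n+1$ of polynomial size, an integer $y_0$, and multilinear polynomials $Q^+,Q^-$ of degree at most 3 on $\{0,1\}^m$, with the following properties. The polynomials take values in $[0,K]$, where $K=2^n(m+2)$. There is a sequence $y_0,\dots,y_L$ in $\{1,\dots,2^n\}$ such that*

$$\sum_\omega\big(y_l-Q^+(\omega)\big)^+=2^{2n+1}y_l^2+y_{l+1},\qquad\sum_\omega\big(y_l-Q^-(\omega)\big)^+=2^{2n+1}y_l^2-y_{l+1}^2. \tag{13}$$

*Moreover $y_L=2$ if the answer is yes, and $y_L=1$ otherwise.*

**Proof:** Code the configurations of the oracle machine as positive integers of polynomial length, with the lowest binary places reserved for the oracle's latest answer. Give rejection and acceptance the special codes 1 and 2, and let each be its own successor.

The code of the next configuration is a nonnegative number computable in polynomial time, plus a #P value at a query step. It is therefore a #P function of the present code. For suitable $n$ and $L$ we can thus build a Boolean circuit $\phi$ such that the run $y_0,\dots,y_L$ satisfies

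$$y_{l+1}=\sum_{r'\in\{0,1\}^n}\phi(y_l,r').$$

For $r=(r',r'')\in\{0,1\}^{2n}$ and $1\le y\le2^n$, put

$$\psi^+(y,r)=\phi(y,r')\,1_{r''=0},\qquad\psi^-(y,r)=-\phi(y,r')\phi(y,r''),$$

and let $\psi^\pm(0,r)=0$. At $y=y_l$, their sums over $r$ are $y_{l+1}$ and $-y_{l+1}^2$.

Let $\psi$ be either function. Taking second differences gives, for integers $0\le y\le2^n$,

$$2y^2+\psi(y,r)=\sum_{q=0}^{2^n-1}\nu(q,r)\,(y-q)^+, \tag{14}$$

where $\nu(0,r)=2+\psi(1,r)$ and, for $q\ge1$,

$$\nu(q,r)=4+\psi(q+1,r)-2\psi(q,r)+\psi(q-1,r).$$

All these coefficients are integers between 0 and 8.

Build a circuit with gates of fan-in at most two that tests whether $i<\nu(q,r)$, for $i\in\{0,\dots,7\}$. Let $\omega$ consist of the bits of $r$, $q$ and $i$, together with one bit for each gate. Let $J(\omega)$ be the number of gates whose bit disagrees with the bits of their inputs, plus one if the output bit is 0. This is a polynomial of degree at most 3. Put $Q=q+2^nJ$.

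If $J\ge1$, then $(y-Q)^+=0$. For each $(q,r)$, exactly $\nu(q,r)$ strings $\omega$ have $J=0$. Summing (14) over $r$ gives (13). Padding the two circuits to the same size gives a common $m$. ∎

**Lemma 6:** *From the instance in Lemma 5 one can construct a one-use project for which $Z^*>0$ exactly when the answer is yes.*

**Proof:** Choose $g>(m+3)^5$, of polynomial size, so that $\varepsilon=16^{-g}$ satisfies $K\varepsilon\,2^{(m+1)L+1}\le\frac14$. Define

$$\lambda_0=\frac1{8K},\qquad\lambda_{l+1}=\varepsilon2^{-m-2}\lambda_l,\qquad e_0=0,\qquad e_{l+1}=2^{m+1}(e_l+K\varepsilon).$$

Then $e_l\le\frac14$ for $l\le L$. We construct value functions $V^{(l)}$, known rationals $\gamma_l\in[\frac12,1]$ and $A_l$, and known integers $D_l\ge0$, such that

$$\big|V^{(l)}(u)-(\gamma_lu+\lambda_ly_l)^+\big|\le\lambda_le_l+\varepsilon|u|\qquad\text{for }|u|\le1, \tag{15}$$

$$\big|V^{(l)}(D_l)-(A_l-\lambda_ly_l^2)\big|\le\lambda_le_l. \tag{16}$$

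The construction will not need to know any $y_l$ except $y_0$. One deterministic free stage gives $V^{(0)}(u)=(u+\lambda_0y_0)^+$. Take $\gamma_0=1$, $D_0=0$ and $A_0=\lambda_0(y_0+y_0^2)$.

Now let $V=V^{(l)}$, with constants $\rho$ and $\kappa$. Define

$$w^\pm=-\lambda_lQ^\pm/\gamma_l,\qquad w^0=D_l-(\rho+D_l)(\omega_1+\dots+\omega_{m-2n-1}).$$

Then $|w^\pm|\le1$. By (3), $E\,V(w^0)=\pi V(D_l)$, where $\pi=2^{2n+1-m}$. When (13), (15) and (16) are combined, the terms in $y_l^2$ cancel. We obtain

$$\big|E\,V(w^+)+E\,V(w^0)-\pi A_l-2^{-m}\lambda_ly_{l+1}\big|\le2\lambda_l(e_l+K\varepsilon), \tag{17}$$

$$\big|E\,V(w^-)+E\,V(w^0)-\pi A_l+2^{-m}\lambda_ly_{l+1}^2\big|\le2\lambda_l(e_l+K\varepsilon). \tag{18}$$

Let $D=D_{l+1}=\rho+2+m(\rho+D_l)$, so that $D\ge\rho+2+|w^0|$. Use two new bits to choose $w$ uniformly among

$$w^+,\qquad w^0,\qquad w^--D,\qquad w^0-D .$$

This $w$ has degree at most 5. Apply Lemma 2 with $B=D$, obtaining $\tilde V$, $\gamma_{l+1}$ and $c$. Put $c'=c+\varepsilon\pi A_l/4$.

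At a point $u$ with $|u|\le1$, the last two choices of $w$ contribute zero, by (3). So (5), (17) and the Lipschitz property give

$$\big|\tilde V(u)-c'-\gamma_{l+1}u-\lambda_{l+1}y_{l+1}\big|\le\lambda_{l+1}e_{l+1}+\varepsilon|u|. \tag{19}$$

At the point $D$, the first two choices fall under (4). So (5) and (18) give

$$\big|\tilde V(D)-c'-(A_{l+1}-\lambda_{l+1}y_{l+1}^2)\big|\le\lambda_{l+1}e_{l+1}, \tag{20}$$

where

$$A_{l+1}=\gamma_{l+1}D+\tfrac\varepsilon4\big(2D-2\kappa+Ew^++Ew^0\big).$$

The expectations here are computed term by term.

We have $\gamma_{l+1}\ge\frac12$, $\varepsilon\le\frac14$ and $\lambda_{l+1}(y_{l+1}+e_{l+1})\le\frac14$. Hence (19) and monotonicity imply

$$0\le\tilde V(-1)\le c'\le\tilde V(1)\le\tilde V(D).$$

Thus $c'$ is an admissible toll. For $V^{(l+1)}=(\tilde V-c')^+$, the bounds (19) and (20) yield (15) and (16).

At the end, $V^{(L)}(0)$ is within $\lambda_L/4$ of $\lambda_Ly_L$. Put a toll $3\lambda_L/2$ in front, set $S_0=0$, and apply (2). ∎

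**Proof of the Theorem:** Lemma 1 gives the upper bounds. Lemmas 4 and 6 give the lower bounds, once we check that their numbers have polynomial length.

Each construction has polynomially many rounds, all with the same $g$, and each round uses polynomially many coins. The numbers $\lambda_l$ and $h_l$ are given explicitly and have polynomial length. Each $\gamma_l$ is the probability of an event in the coins of one round, so its length does not depend on earlier rounds. Every other new number is an affine combination of earlier numbers with coefficients of polynomial length, possibly after taking absolute values or rounding up. One round therefore multiplies a bound on all magnitudes, and a common denominator, by at most 2 raised to a fixed polynomial. Both reductions run in polynomial time.

For the last assertion, move the mean of every contribution into $S_0$. This changes no payoff and makes the contributions symmetric. Scale the data to integers, so that $V_0(S_0)$ is either zero or at least $2^{-T}$. Raising every cost by $2^{-T}/(2T)$ preserves the answer. Then scale to integers again. ∎

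## Computation

The theorem puts a limit on accuracy. Suppose each contribution is rounded to a multiple of $\delta/T$ in each coordinate. The final reward changes by at most $\delta$ on every path, so $Z^*$ changes by at most $\delta$. The rounded project has a number of states polynomial in $T$ and $\rho/\delta$, and standard methods apply to it.

This dependence on $1/\delta$ cannot be improved to a polynomial in $\log(1/\delta)$, unless $\mathrm P=\mathrm{P}^{\#\mathrm{P}}$ (for one use) or P = PSPACE (for two). Here running time is also required to be polynomial in the length of the data. Indeed, with integer data the Lipschitz property shows that a positive $Z^*$ is at least $V_0(S_0)\ge2^{-T}$. Accuracy $2^{-T-2}$ would therefore settle the funding problem.

Discounting does not help. Given a fixed rational discount factor $\beta\in(0,1)$ per stage, multiply $C_t$ by $\beta^{1-t}$, and multiply $S_0$ and all contributions by $\beta^{-T}$. With fallback zero, every policy keeps its former present value. Both lower bounds therefore persist.

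## Applications

**(1) Search.** By Lemma 1, the reservation price rule for any number of one-use projects can be carried out in polynomial time with a #P oracle. The matching lower bound already holds for the choice between one project and a sure reward. So for this model the decomposition into separate projects leaves the complexity class of the choice problem unchanged. All of the difficulty is present in a single price.

**(2) Learning and flexibility.** With one use, an optimal stopping policy is hard to find but easy to write down. It consists of the thresholds in Lemma 1, each of polynomial length. With two uses, even unlimited preparation does not produce a short rule.

**Corollary 1:** *Suppose that every two-use project, with fallback zero, has an optimal policy computed from the stage and the state by a Boolean circuit of polynomial size. Then every problem in PSPACE has polynomial-size circuits.*

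**Proof:** Fix a problem in PSPACE and an input length. The usual completeness proof gives one quantified formula of polynomial size whose free variables are the input bits. Carry out the construction of Lemma 4, eliminating only the bound variables and choosing $i_L$ to be a bound variable. Then $v_L(a)=v_L(a^{L,1})$ is the answer for the input contained in $a$.

In the state $s(a)$ of (12), paying the toll $\lambda_L/2$ is strictly better than abandoning if the answer is yes, and strictly worse otherwise. One more application of Lemma 2, with $w=s(a)$, makes all these states reachable from $S_0=0$. A circuit for an optimal policy then decides every input of the given length. ∎

Our construction lets one experiment affect both uses. It does not cover the case in which each experiment affects only one of them.

**(3) Stochastic programming.** Finally, we return to the case left open by Dyer and Stougie.

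**Corollary 2:** *Multi-stage stochastic linear programming, with the number of stages part of the input, is PSPACE-hard. This holds with five continuous variables per stage, when only right-hand sides are random and those of each stage are determined by one fair coin, independent of all other coins and of all decisions.*

**Proof:** We use the standard description of a stopping value as a least majorant. Take a two-use project with $X_t=\xi_t\sigma_t$, where $\xi_t=\pm1$, and let $R=|S_0|+\rho$. The variables of stage $t$ are the two coordinates of $S_t$ and three numbers $v_t,v_t^+,v_t^-$. They may depend on $\xi_1,\dots,\xi_t$. With $S_0$ fixed, minimize $v_0$ subject to $v_0\ge0$ and, for $t=1,\dots,T$,

$$S_t=S_{t-1}+\xi_t\sigma_t,\qquad v_{t-1}^++v_{t-1}^-\le2(v_{t-1}+C_t),$$

$$0\le v_t\le v_{t-1}^++R(1-\xi_t),\qquad v_t\le v_{t-1}^-+R(1+\xi_t).$$

Require also that $v_T$ be at least each coordinate of $S_T$.

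In any feasible plan, the conditional expectation of $v_t$ given the first $t-1$ coins is at most $v_{t-1}+C_t$. Backward induction in (1) gives $v_t\ge V_t(S_t)$. Conversely, the plan $v_t=V_t(S_t)$, $v_{t-1}^\pm=V_t(S_{t-1}\pm\sigma_t)$ is feasible, since all these values lie in $[0,R]$. The optimal value is therefore $V_0(S_0)$, and deciding whether it is positive is PSPACE-hard. ∎
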